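\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\WM}{Whittle--Mat\'ern}
\newcommand{\tm}{\widetilde m}
\newcommand{\teta}{\widetilde\eta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Convergence rates for intrinsic Whittle--Mat\'ern fields]
{A short proof of the finite element convergence rates for intrinsic
Whittle--Mat\'ern fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sparse inference for intrinsic \WM{} fields relies on a finite element and
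rational approximation. Bolin, Braunsteins, Engelke and Huser justify it by
an error bound for the covariance function, from which they deduce the same
bound for the variogram. We prove the covariance bound at full strength in
about a page, by expanding the error in the exact eigenfunctions in one
variable and the discrete eigenfunctions in the other. No fractional Sobolev
spaces, integral representations or case distinctions are needed. The same
expansion leads to the exact order of the finite element error of the
variogram. The stated variogram bound turns out to be false when the total
order $\alpha+\beta$ is at most $1+d/2$. We prove it wherever it is true, in
every dimension $d$, and give the sharp rate elsewhere.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian fields specified through their increments are used for kriging, as
Bayesian priors, and in models for spatial extremes. A flexible family of
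such fields was proposed by \citet{BBEH}, who define the intrinsic \WM{}
field on a domain $\cD\subset\bbR^d$ by
\begin{equation}\label{eq:spde}
(-\Delta)^{\beta/2}(\kappa^2-\Delta)^{\alpha/2}(\tau u)=\mathcal W ,
\end{equation}
with white noise $\mathcal W$ and Neumann boundary conditions. Following
\citet{LRL} and \citet{BSX}, they discretize \eqref{eq:spde} by a finite
element method (FEM) with mesh width $\delta$, and replace the two fractional
powers by rational functions of orders $m$ and $\tm$. Write $\{a\}$ for the
fractional part of $a$, and put
\[
s=\alpha+\beta,\qquad
\eta=1_{\alpha\notin\mathbb Z}\,e^{-2\pi\sqrt{\{\alpha\}m}},\qquad
\teta=1_{\beta\notin\mathbb Z}\,e^{-2\pi\sqrt{\{\beta\}\tm}} .
\]
The result they call their main theorem (Theorem D.3 there) concerns the
covariance function $\varrho$. For $\alpha,\beta\ge0$, $s>d/2$ and
$\varepsilon>0$, it states that
\begin{equation}\label{eq:C}
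\|\varrho-\varrho_{\delta,m,\tm}\|_{L_2(\cD\times\cD)}
\le c\,\delta^{\min\{2s-d/2-\varepsilon,\,2\}}+c\,\delta^{-d/2}(\eta+\teta),
\end{equation}
with $c$ independent of $\delta$, $m$ and $\tm$. Their Theorem 3.1, derived
as a corollary, asserts for $\alpha\in\bbR$, $\beta\ge0$ and $s>d/2$ that the
variogram $\gamma$ obeys the same bound,
\begin{equation}\label{eq:V}
\|\gamma-\gamma_{\delta,m,\tm}\|_{L_2(\cD\times\cD)}
\le c\,\delta^{\min\{2s-d/2-\varepsilon,\,2\}}+c\,\delta^{-d/2}(\eta+\teta).
\end{equation}

For proper \WM{} fields, bounds like \eqref{eq:C} are due to \citet{CK} and
\citet{BSX}, who build on \citet{BP}. Their method estimates the FEM error of
a fractional power between fractional-order spaces through the Balakrishnan
integral, and then splits off a Hilbert--Schmidt factor. \citet{RLBTK} take
the same route for fields of variable order. A second method compares exact
and discrete eigenfunctions one at a time \citep{BKK,LP}. It accommodates
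general functions of the operator, but assumes error bounds for the
individual eigenpairs. \citet{BBEH} apply the first method to each factor in
\eqref{eq:spde}, which leaves two issues: (1) the proof of \eqref{eq:C} needs
six auxiliary lemmas, an adaptation of the fractional error estimate of
\citet{CK}, and five parameter cases; and (2) \eqref{eq:V} does not follow
from \eqref{eq:C}, because $\gamma$ involves the diagonal values
$\varrho(x,x)$, which the $L_2(\cD\times\cD)$ norm does not control.

In this paper we resolve both issues. We regard the covariance operator as a
single function of the Laplacian and write its error as a matrix, with rows
indexed by exact eigenfunctions and columns by discrete ones. Each entry is a
scalar multiple of the corresponding entry for the Poisson problem. Grouping
the entries by the smaller of their two eigenvalues then reduces the FEM part
of \eqref{eq:C} to the textbook $O(\delta^2)$ estimate for that problem, and
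removes the loss $\varepsilon$. Expansion in two eigenbases is a classical
device. It appears in \citet{HW}, it is the discrete form of a double
operator integral \citep{BS}, and it yields the Hilbert--Schmidt Lipschitz
inequality for functions of operators \citep[see][]{Kit}. That inequality
uses one Lipschitz constant for the whole spectrum and is too weak for
\eqref{eq:C}. The grouping is what lets us use a local constant instead.

The bound \eqref{eq:V} cannot be proved as stated. We show that the FEM error
of the variogram has exact order $\delta^{2s-d}$ for $s<1+d/2$, order
$\delta^2\log(1/\delta)$ for $s=1+d/2$, and order $\delta^2$ otherwise, and
we identify the parameters for which \eqref{eq:V} holds. Up to $\varepsilon$,
the exponent $2s-d$ is the one that \citet{CK} obtain, in a restricted
parameter range, for the uniform covariance error of proper fields with
Dirichlet conditions.

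Section~\ref{sec:model} fixes the model and lists the classical facts that we
use. Section~\ref{sec:rates} states the results, and Section~\ref{sec:disc}
discusses their scope. Appendix~\ref{app:cov} contains the whole proof of
\eqref{eq:C}. Appendices~\ref{app:var} and~\ref{app:dim} serve only to
correct and prove \eqref{eq:V}.

\section{Intrinsic \WM{} fields and their approximation}\label{sec:model}

We describe the exact and approximate fields through their spectral
expansions. Throughout, $\cD\subset\bbR^d$ is a bounded open convex polytope,
$d\ge1$, and $\alpha\in\bbR$, $\beta\ge0$, $\kappa>0$. Since $\tau$ only
rescales the field, we set $\tau=1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$
for the inner product and norm of $L_2(\cD)$ or $L_2(\cD\times\cD)$, and
$(v\otimes w)(x,y)=v(x)w(y)$. Constants, including those implied by
$\lesssim$ and $\asymp$, depend only on $\cD,\alpha,\beta,\kappa$, the
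quasi-uniformity of the meshes, and the number $t_0$ below.

\subsection{Covariance function and variogram}

Let $H\subset L_2(\cD)$ be the subspace of functions with zero integral. Let
$\{e_j\}_{j\ge1}$ be an orthonormal basis of $H$ of Neumann eigenfunctions of
$-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. With
$f(\lambda)=\lambda^{-\beta}(\kappa^2+\lambda)^{-\alpha}$, the solution of
\eqref{eq:spde} in $H$ has covariance function and variogram
\begin{equation}\label{eq:def}
\varrho=\sum_j f(\lambda_j)\,e_j\otimes e_j,\qquad
\gamma(x,y)=\sum_j f(\lambda_j)\{e_j(x)-e_j(y)\}^2 .
\end{equation}

\subsection{Finite element and rational approximation}

Let $V_\delta$ consist of the continuous piecewise linear functions on a
triangulation of $\cD$ with mesh width $\delta\in(0,1)$, taken from a
quasi-uniform family. Thus every simplex has diameter at most $\delta$ and
inradius $\gtrsim\delta$. The space $V_\delta\cap H$ has dimension
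$N\asymp\delta^{-d}$ and an orthonormal basis $g_1,\dots,g_N$ such that
\[
(\nabla g_j,\nabla\phi)=\mu_j(g_j,\phi)\quad\text{for all }\phi\in V_\delta,
\qquad 0<\mu_1\le\dots\le\mu_N .
\]
Substituting $(\mu_j,g_j)_{j\le N}$ for $(\lambda_j,e_j)_{j\ge1}$ in
\eqref{eq:def} defines $\varrho_\delta$ and $\gamma_\delta$.

Next, fix $t_0>0$, and let $J,\widetilde J\subset[0,t_0]$ be compact
intervals containing all the numbers $(\kappa^2+\mu_j)^{-1}$ and
$\mu_j^{-1}$, respectively. Let $R$ be the best uniform rational approximant
of type $(m,m)$ to $t^{\{\alpha\}}$ on $J$, and $\widetilde R$ that of type
$(\tm,\tm)$ to $t^{\{\beta\}}$ on $\widetilde J$. For an integer exponent the
approximant is the constant $1$. Replacing $f$ by
\[
\widehat f(\lambda)=\lambda^{-\lfloor\beta\rfloor}
(\kappa^2+\lambda)^{-\lfloor\alpha\rfloor}\,
\widetilde R(\lambda^{-1})\,R\big((\kappa^2+\lambda)^{-1}\big)
\]
in $\varrho_\delta$ and $\gamma_\delta$ defines $\varrho_{\delta,m,\tm}$ and
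$\gamma_{\delta,m,\tm}$. This covers both choices in
\citet[Appendix~D]{BBEH}: the smallest admissible intervals, and fixed
intervals rescaled to $[0,1]$. As in their error analysis, the mass matrix is
not lumped.

\subsection{Classical facts}

For $v\in H$, let $Tv=\sum_j\lambda_j^{-1}(v,e_j)e_j$ be the solution of the
Neumann problem with right-hand side $v$, and let
$T_\delta v=\sum_{j\le N}\mu_j^{-1}(v,g_j)g_j$ be its Galerkin approximation.
Our proof of \eqref{eq:C} uses the following four results and the min--max
principle.
\begin{itemize}
\item[(F1)] Weyl's law: $\lambda_j\asymp j^{2/d}$ \citep[e.g.,][]{NS}.
\item[(F2)] The regularity estimate $\|Tv\|_{H^2(\cD)}\lesssim\|v\|$
\citep[Theorem~3.2.1.3]{Gri} and the resulting Aubin--Nitsche estimate
$\|(T-T_\delta)v\|\lesssim\delta^2\|v\|$. See \citet[Chapter~5]{BrS}, with
the interpolant of \citet{SZ} if $d\ge4$.
\item[(F3)] The inverse inequality $\mu_N\lesssim\delta^{-2}$
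\citep[Section~4.5]{BrS}.
\item[(F4)] For fixed $\theta\in(0,1)$, the best uniform rational approximant
of type $(m,m)$ to $t^\theta$ on $[0,1]$ has error
$O(e^{-2\pi\sqrt{\theta m}})$ \citep[Theorem~1]{Sta}. By scaling, this holds
uniformly over subintervals of $[0,t_0]$.
\end{itemize}

\section{Convergence rates}\label{sec:rates}

We state all rates in terms of $n=\lfloor\alpha\rfloor+\lfloor\beta\rfloor$
and the elementary sum
\begin{equation}\label{eq:S}
S(a)=\sum_{j=1}^N j^{-2a/d}\asymp
\begin{cases}
\delta^{2a-d}, & a<d/2,\\
\log(2/\delta), & a=d/2,\\
1, & a>d/2.
\end{cases}
\end{equation}

\subsection{Covariance function}

\begin{theorem}\label{thm:cov}
If $s>d/4$, then
\[
\|\varrho-\varrho_\delta\|\lesssim\delta^2S(2s-2)^{1/2}.
\]
If $n\ge0$, and in particular if $\alpha\ge0$, then
$\|\varrho_\delta-\varrho_{\delta,m,\tm}\|\lesssim\delta^{-d/2}(\eta+\teta)$.
\end{theorem}

We prove this in Appendix~\ref{app:cov}. By \eqref{eq:S}, the first bound has
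order $\delta^{\min\{2s-d/2,2\}}$, with an extra factor
$\sqrt{\log(2/\delta)}$ when $s=1+d/4$. Theorem~\ref{thm:cov} therefore
implies \eqref{eq:C} for every $\varepsilon>0$.

\subsection{Variogram}

Brownian motion already shows that the variogram can converge more slowly
than the covariance function.

\begin{example}
Take $\cD=(0,1)$, $\alpha=0$, $\beta=1$ and a uniform mesh. Then
$\gamma(x,y)=|x-y|$, and $\gamma_\delta$ is the variogram of linearly
interpolated Brownian motion. If $x$ and $y$ lie in different cells, at
relative positions $a,b\in[0,1]$ within them, then
\[
\gamma(x,y)-\gamma_\delta(x,y)=\delta\,\big(a(1-a)+b(1-b)\big).
\]
The error has order $\delta$, whereas \eqref{eq:V} predicts
$O(\delta^{3/2-\varepsilon})$.
\end{example}

\begin{theorem}\label{thm:var}
If $s>d/2$, then
\begin{align}
\|\gamma-\gamma_\delta\|&\asymp\delta^2S(s-1),\label{eq:varfem}\\
\|\gamma_\delta-\gamma_{\delta,m,\tm}\|&\lesssim
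\eta\,S(s-\{\alpha\})+\teta\,S(s-\{\beta\})+\eta\teta\,S(n).\label{eq:varrat}
\end{align}
\end{theorem}

Since \eqref{eq:varfem} is two-sided, we can say exactly when \eqref{eq:V} is
valid.

\begin{corollary}\label{cor:V}
Let $s>d/2$ and $0<\varepsilon<d/2$.
\begin{itemize}
\item[(i)] If $s\le1+d/2$, then \eqref{eq:V} is false.
\item[(ii)] If $s>1+d/2$, and $d\ge2$ or $n\ge1$, then \eqref{eq:V} holds.
\item[(iii)] In the remaining case $d=1$, $s>3/2$, $n=0$, the bound
\eqref{eq:V} holds whenever $\min\{\eta,\teta\}\le\delta^{1/2}$. Without this
restriction it is false for fixed intervals $J,\widetilde J$.
\end{itemize}
\end{corollary}

Both results are proved in Appendix~\ref{app:var}. The restriction in (iii)
is harmless, since the right-hand side of \eqref{eq:V} exceeds $c$ when it is
violated.

\begin{remark}
For non-integer exponents, choose
$m\ge(\log\delta)^2/(\pi^2\{\alpha\})$ and
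$\tm\ge(\log\delta)^2/(\pi^2\{\beta\})$, so that $\eta,\teta\le\delta^2$. As
$S$ is non-increasing and $S(n)\le S(s-2)\lesssim\delta^{-2}S(s-1)$, the full
approximation then attains the FEM rate:
$\|\gamma-\gamma_{\delta,m,\tm}\|\lesssim\delta^2S(s-1)$.
\end{remark}

\section{Discussion}\label{sec:disc}

\noindent\textbf{Summary.} Both FEM rates come from one sequence,
$w_j=\lambda_j^{-s}\min\{1,\delta^2\lambda_j\}$. The covariance error is
bounded by its $\ell_2$ norm, and the variogram error is comparable to its
$\ell_1$ norm. This accounts for the gap of $d/2$ between the exponents for
rough fields. For the planar model $\alpha=\beta=1$ used by \citet{BBEH}, the
correction to \eqref{eq:V} is only a logarithm.

\vspace{5pt}

\noindent\textbf{Extensions.} Appendix~\ref{app:cov} uses the geometry only
through (F1)--(F3) and $N\asymp\delta^{-d}$. It therefore applies unchanged
to Galerkin approximations of other positive self-adjoint operators with
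these properties.

\vspace{5pt}

\noindent\textbf{Avenues for further work.} We have not considered the error
at fixed pairs of locations, nor the effect of mass lumping. \citet{ABS}
analyze lumping for the covariance functions of proper fields, and a
counterpart for variograms would be useful.

\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{AF}
Adams, R.~A. and J.~J.~F. Fournier (2003).
\emph{Sobolev Spaces} (2nd ed.). Academic Press.

\bibitem[Almeida-Sousa et~al.(2026)]{ABS}
Almeida-Sousa, K.~J.~R., D.~Bolin, and A.~B. Simas (2026).
Mass lumping and numerical quadrature for approximation of fractional
elliptic differential equations driven by Gaussian white noise.
arXiv:2608.08658.

\bibitem[Birman and Solomyak(2003)]{BS}
Birman, M.~Sh. and M.~Solomyak (2003).
Double operator integrals in a Hilbert space.
\emph{Integral Equations Operator Theory} 47, 131--168.

\bibitem[Bolin et~al.(2025)]{BBEH}
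Bolin, D., P.~Braunsteins, S.~Engelke, and R.~Huser (2025).
Intrinsic Whittle--Mat\'ern fields and sparse spatial extremes.
arXiv:2512.23395.

\bibitem[Bolin et~al.(2020)]{BKK}
Bolin, D., K.~Kirchner, and M.~Kov\'acs (2020).
Numerical solution of fractional elliptic stochastic PDEs with spatial white
noise. \emph{IMA J. Numer. Anal.} 40, 1051--1073.

\bibitem[Bolin et~al.(2024)]{BSX}
Bolin, D., A.~B. Simas, and Z.~Xiong (2024).
Covariance-based rational approximations of fractional SPDEs for
computationally efficient Bayesian inference.
\emph{J. Comput. Graph. Statist.} 33, 64--74.

\bibitem[Bonito and Pasciak(2015)]{BP}
Bonito, A. and J.~E. Pasciak (2015).
Numerical approximation of fractional powers of elliptic operators.
\emph{Math. Comp.} 84, 2083--2110.

\bibitem[Brenner and Scott(2008)]{BrS}
Brenner, S.~C. and L.~R. Scott (2008).
\emph{The Mathematical Theory of Finite Element Methods} (3rd ed.). Springer.

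\bibitem[Cox and Kirchner(2020)]{CK}
Cox, S.~G. and K.~Kirchner (2020).
Regularity and convergence analysis in Sobolev and H\"older spaces for
generalized Whittle--Mat\'ern fields. \emph{Numer. Math.} 146, 819--873.

\bibitem[Grisvard(1985)]{Gri}
Grisvard, P. (1985). \emph{Elliptic Problems in Nonsmooth Domains}. Pitman.

\bibitem[Hoffman and Wielandt(1953)]{HW}
Hoffman, A.~J. and H.~W. Wielandt (1953).
The variation of the spectrum of a normal matrix.
\emph{Duke Math. J.} 20, 37--39.

\bibitem[Kittaneh(1985)]{Kit}
Kittaneh, F. (1985). On Lipschitz functions of normal operators.
\emph{Proc. Amer. Math. Soc.} 94, 416--418.

\bibitem[Lang and Pereira(2023)]{LP}
Lang, A. and M.~Pereira (2023).
Galerkin--Chebyshev approximation of Gaussian random fields on compact
Riemannian manifolds. \emph{BIT} 63, article 51.

\bibitem[Lin et~al.(2014)]{LXX}
Lin, Q., H.~Xie, and J.~Xu (2014).
Lower bounds of the discretization error for piecewise polynomials.
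\emph{Math. Comp.} 83, 1--13.

\bibitem[Lindgren et~al.(2011)]{LRL}
Lindgren, F., H.~Rue, and J.~Lindstr\"om (2011).
An explicit link between Gaussian fields and Gaussian Markov random fields:
the stochastic partial differential equation approach.
\emph{J. R. Stat. Soc. Ser. B} 73, 423--498.

\bibitem[Natterer(1975)]{Nat}
Natterer, F. (1975). \"Uber die punktweise Konvergenz finiter Elemente.
\emph{Numer. Math.} 25, 67--77.

\bibitem[Netrusov and Safarov(2005)]{NS}
Netrusov, Yu. and Yu.~Safarov (2005).
Weyl asymptotic formula for the Laplacian on domains with rough boundaries.
\emph{Comm. Math. Phys.} 253, 481--509.

\bibitem[Nitsche and Schatz(1974)]{NiS}
Nitsche, J.~A. and A.~H. Schatz (1974).
Interior estimates for Ritz--Galerkin methods.
\emph{Math. Comp.} 28, 937--958.

\bibitem[Ruzayqat et~al.(2026)]{RLBTK}
Ruzayqat, H., W.~Lei, D.~Bolin, G.~Turkiyyah, and O.~Knio (2026).
Simulation and inference of Gaussian Whittle--Mat\'ern fields with spatially
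varying smoothness. arXiv:2612.05980.

\bibitem[Scott and Zhang(1990)]{SZ}
Scott, L.~R. and S.~Zhang (1990).
Finite element interpolation of nonsmooth functions satisfying boundary
conditions. \emph{Math. Comp.} 54, 483--493.

\bibitem[Stahl(2003)]{Sta}
Stahl, H.~R. (2003).
Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
\emph{Acta Math.} 190, 241--306.

\bibitem[Verf\"urth(2013)]{Ver}
Verf\"urth, R. (2013).
\emph{A Posteriori Error Estimation Techniques for Finite Element Methods}.
Oxford University Press.

\end{thebibliography}

\appendix

\section{Covariance function}\label{app:cov}

We start with two scalar estimates. The min--max principle and (F2) give
$0\le\lambda_j^{-1}-\mu_j^{-1}\lesssim\delta^2$. Multiplying by $\mu_j$ and
using (F3) and (F1), we get
\begin{equation}\label{eq:mu}
\mu_j\asymp\lambda_j\asymp j^{2/d},\qquad j\le N .
\end{equation}
Next, $-f'(\lambda)=f(\lambda)(\beta\kappa^2+s\lambda)/
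(\lambda(\kappa^2+\lambda))\asymp\lambda^{-s-1}$ on $[\lambda_1,\infty)$, and
$1-t^s\asymp1-t$ on $[0,1]$. With $f(\infty)=0$, it follows that
\begin{equation}\label{eq:f}
f(a)-f(b)\asymp a^{-s}-b^{-s}\asymp a^{1-s}(a^{-1}-b^{-1}),
\qquad\lambda_1\le a<b\le\infty .
\end{equation}

\begin{lemma}\label{lem:split}
Let $s>d/4$ and $w_j=\lambda_j^{-s}\min\{1,\delta^2\lambda_j\}$. There are
$p_i,q_j\in H$ with $\|p_i\|\lesssim w_i$ and $\|q_j\|\lesssim w_j$ such
that, in $L_2(\cD\times\cD)$,
\begin{equation}\label{eq:split}
\varrho-\varrho_\delta=\sum_{i\ge1}e_i\otimes p_i+\sum_{j\le N}q_j\otimes g_j .
\end{equation}
\end{lemma}

\begin{proof}
Extend $g_1,\dots,g_N$ to an orthonormal basis of $H$, and set $\mu_j=\infty$
for $j>N$. Define
\[
c_{ij}=(e_i,g_j),\qquad
b_{ij}=((T-T_\delta)e_i,g_j)=(\lambda_i^{-1}-\mu_j^{-1})\,c_{ij}.
\]
By Parseval's identity, each row and column of $(c_{ij})$ has $\ell_2$ norm
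$1$. By (F2) and the self-adjointness of $T-T_\delta$, each row and column of
$(b_{ij})$ has $\ell_2$ norm $\lesssim\delta^2$.

In the orthonormal basis $\{e_i\otimes g_j\}$ of $H\otimes H$, the kernel
$\varrho-\varrho_\delta$ has coefficients
$a_{ij}=(f(\lambda_i)-f(\mu_j))\,c_{ij}$. By \eqref{eq:f},
\[
|a_{ij}|\lesssim\min\big\{t^{-s}|c_{ij}|,\;t^{1-s}|b_{ij}|\big\},
\qquad t=\min\{\lambda_i,\mu_j\}.
\]
Now put
\[
p_i=\sum_{j:\,\mu_j\ge\lambda_i}a_{ij}\,g_j,\qquad
q_j=\sum_{i:\,\lambda_i>\mu_j}a_{ij}\,e_i .
\]
Every pair $(i,j)$ occurs exactly once, and $q_j=0$ for $j>N$, so
\eqref{eq:split} holds. In the sum defining $p_i$ we have $t=\lambda_i$, so
the row bounds give $\|p_i\|\lesssim w_i$. In the sum defining $q_j$ we have
$t=\mu_j\asymp\lambda_j$, so the column bounds give $\|q_j\|\lesssim w_j$.
\end{proof}

For $l\in\{1,2\}$ with $ls>d/2$, we have
\begin{equation}\label{eq:sum}
\sum_{j\ge1}w_j^{\,l}\lesssim\sum_{j\le N}w_j^{\,l}
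\lesssim\delta^{2l}S(ls-l).
\end{equation}
Indeed, by (F1) the terms with $j>N$ add up to $O(N\lambda_N^{-ls})$, and
since $\delta^2\lambda_N\asymp1$, this is the order of the sum over
$N/2<j\le N$.

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Each of the two sums in \eqref{eq:split} has orthogonal terms. Hence
$\|\varrho-\varrho_\delta\|^2\lesssim\sum_jw_j^2\lesssim\delta^4S(2s-2)$.

By (F4), the errors of $R$ and $\widetilde R$ are $O(\eta)$ and $O(\teta)$.
Multiplying out their product gives
\begin{equation}\label{eq:rat}
|f(\mu_j)-\widehat f(\mu_j)|\lesssim
\eta\,\mu_j^{-(s-\{\alpha\})}+\teta\,\mu_j^{-(s-\{\beta\})}
+\eta\teta\,\mu_j^{-n},\qquad j\le N.
\end{equation}
If $n\ge0$, none of these powers of $\mu_j\ge\lambda_1$ is positive. Therefore
\[
\|\varrho_\delta-\varrho_{\delta,m,\tm}\|^2
=\sum_{j\le N}|f(\mu_j)-\widehat f(\mu_j)|^2
\lesssim\delta^{-d}(\eta+\teta)^2. \qedhere
\]
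\end{proof}

\section{Variogram}\label{app:var}

\subsection{Upper bounds}

To restrict \eqref{eq:split} to the diagonal, we need the eigenfunctions to
be bounded on average. Let $I_\delta$ denote nodal interpolation in
$V_\delta$.

\begin{lemma}\label{lem:point}
Uniformly in $x\in\cD$, we have $\sum_{j\le k}e_j(x)^2\lesssim k$ for all
$k$, and $\sum_{j\le k}g_j(x)^2\lesssim k$ for $k\le N$.
\end{lemma}

\begin{proof}
Let $E$ be the unit ball of the span of the $k$ eigenfunctions in question,
and let $\lambda\asymp k^{2/d}$ be their largest eigenvalue. The sum equals
$\sup_{v\in E}v(x)^2$, so we must show that
\begin{equation}\label{eq:sup}
\|v\|_{L_\infty}\lesssim\lambda^{d/4},\qquad v\in E .
\end{equation}
We treat $d\le3$ here and general $d$ in Appendix~\ref{app:dim}. For $d\le3$,
Agmon's inequality
$\|u\|_{L_\infty}\lesssim\|u\|^{1-d/4}\|u\|_{H^2}^{d/4}$
\citep[Theorem~5.8]{AF} and (F2) settle the case of the $e_j$. For the $g_j$,
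write $v=T_\delta z$ with $\|z\|\le\lambda$, and put $u=Tz$. Then
$\|u\|_{H^2}\lesssim\lambda$ and
$\|u-v\|+\|u-I_\delta u\|\lesssim\delta^2\lambda\lesssim1$. Since
$\|\phi\|_{L_\infty}\lesssim\delta^{-d/2}\|\phi\|$ for $\phi\in V_\delta$,
\[
\|v\|_{L_\infty}\lesssim\|u\|_{L_\infty}+\delta^{-d/2}\|v-I_\delta u\|
\lesssim\lambda^{d/4}+\delta^{2-d/2}\lambda\lesssim\lambda^{d/4}. \qedhere
\]
\end{proof}

Suppose that $u_j>0$ and that $u_i\asymp u_j$ whenever $j\le i\le2j$. Then
\begin{equation}\label{eq:weights}
\sum_{j\ge1}u_je_j(x)^2\lesssim\sum_{j\ge1}u_j,\qquad
\sum_{j\le N}u_jg_j(x)^2\lesssim\sum_{j\le N}u_j ,
\end{equation}
because, by Lemma~\ref{lem:point}, the indices $2^l\le j<2^{l+1}$ contribute
at most a constant times $2^lu_{2^l}\lesssim\sum_{2^{l-1}<j\le2^l}u_j$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:var}]
Let $\xi=\sum_jf(\lambda_j)e_j^2-\sum_{j\le N}f(\mu_j)g_j^2$ be the error in
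the variance, so that
\begin{equation}\label{eq:gam}
(\gamma-\gamma_\delta)(x,y)=\xi(x)+\xi(y)-2(\varrho-\varrho_\delta)(x,y).
\end{equation}
The operator with kernel $\varrho-\varrho_\delta$ has two expansions into
rank-one operators, one from \eqref{eq:def} and one from \eqref{eq:split}.
Both converge in trace norm, since $s>d/2$. Compose them with multiplication
by an arbitrary $\phi\in L_\infty(\cD)$ and take traces. A term $v\otimes w$
contributes $\int\phi vw$, and we conclude that
\[
\xi=\sum_{j\ge1}e_jp_j+\sum_{j\le N}g_jq_j\quad\text{almost everywhere.}
\]
By the Cauchy--Schwarz inequality, \eqref{eq:weights} and
Lemma~\ref{lem:split},
\[
\Big\|\sum_je_jp_j\Big\|^2
\le\int_\cD\Big(\sum_jw_je_j^2\Big)\Big(\sum_j\frac{p_j^2}{w_j}\Big)
\lesssim\Big(\sum_jw_j\Big)^2,
\]
and likewise for $\sum_jg_jq_j$. Also
$\|\varrho-\varrho_\delta\|\lesssim\sum_jw_j$ by \eqref{eq:split}. Thus
\eqref{eq:gam} and \eqref{eq:sum} give
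$\|\gamma-\gamma_\delta\|\lesssim\sum_jw_j\lesssim\delta^2S(s-1)$.

For \eqref{eq:varrat}, note that
$|\gamma_\delta-\gamma_{\delta,m,\tm}|\le
4\sup_x\sum_{j\le N}|f(\mu_j)-\widehat f(\mu_j)|\,g_j(x)^2$, and apply
\eqref{eq:rat}, \eqref{eq:mu} and \eqref{eq:weights}.
\end{proof}

\subsection{Lower bounds}

Lower bounds of order $\delta^2$ for the error in a fixed eigenvalue are
known \citep{LXX}. We need one that is uniform over the discrete spectrum,
and obtain it with the bubble functions of a posteriori error analysis
\citep{Ver}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:var}]
On each simplex, let $\chi$ be the product of the barycentric coordinates.
Let $v\in V_\delta\cap H$. The function $\chi v$ vanishes on the boundary of
every simplex and $\nabla T_\delta v$ is piecewise constant, so
$(\nabla T_\delta v,\nabla(\chi v))=0$. Scaling to a reference simplex now
gives
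\[
\|v\|^2\lesssim(v,\chi v)=(\nabla(T-T_\delta)v,\nabla(\chi v))
\lesssim\delta^{-1}\|\nabla(T-T_\delta)v\|\,\|v\| .
\]
By Galerkin orthogonality,
$((T-T_\delta)v,v)=\|\nabla(T-T_\delta)v\|^2\ge c\delta^2\|v\|^2$ with $c>0$.
Hence $(Tv,v)\ge(\mu_j^{-1}+c\delta^2)\|v\|^2$ on the span of
$g_1,\dots,g_j$, and the min--max principle yields
$\lambda_j^{-1}-\mu_j^{-1}\ge c\delta^2$ for all $j\le N$. The eigenfunctions
have zero integral and unit norm, so by \eqref{eq:f},
\[
\|\gamma-\gamma_\delta\|\ge\frac1{|\cD|}\iint(\gamma-\gamma_\delta)
\ge2\sum_{j\le N}\big(f(\lambda_j)-f(\mu_j)\big)
\gtrsim\delta^2S(s-1). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:V}]
(i) Let $m,\tm\to\infty$ in \eqref{eq:V} with $\delta$ fixed. By
Theorem~\ref{thm:var}, we would get
$\delta^2S(s-1)=O(\delta^{\min\{2s-d/2-\varepsilon,2\}})$. Since
$\varepsilon<d/2$, this contradicts \eqref{eq:S} as $\delta\to0$.

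(ii) If $s>1+d/2$, Theorem~\ref{thm:var} reduces to
\[
\|\gamma-\gamma_{\delta,m,\tm}\|\lesssim\delta^2+\eta+\teta+\eta\teta\,S(n).
\]
The integer $2n$ exceeds $2s-4>d-2$, so $2n\ge d-1$ and
$S(n)\lesssim\delta^{-1}$. This proves \eqref{eq:V} for $d\ge2$. If $d=1$ and
$n\ge1$, then $S(n)\lesssim1$, and \eqref{eq:V} follows again.

(iii) Under the stated restriction,
$\eta\teta\,\delta^{-1}\le\delta^{-1/2}(\eta+\teta)$, so the last display
gives \eqref{eq:V}. For the second claim, take $m=\tm=1$ and fixed intervals,
whose left endpoints must be $0$. Suppose that $R(0)=0$. The zero function is
not a best approximant, so $R(t)=at/(1+bt)$ with $a\ne0$. By Chebyshev's
alternation theorem, the error $t^{\{\alpha\}}-R(t)$ attains its maximum
modulus with alternating signs at four points, so it has three positive
zeros. But $t^{\{\alpha\}}(1+bt)-at$ has at most two, by Descartes' rule of
signs. Hence $R(0)\ne0$, and similarly $\widetilde R(0)\ne0$. As $n=0$, the
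function $\widehat f$ has the non-zero limit $R(0)\widetilde R(0)$ at
infinity. For small $\delta$, therefore,
$|\iint\gamma_{\delta,1,1}|=2|\cD|\,|\sum_{j\le N}\widehat f(\mu_j)|$ has
order $N\asymp\delta^{-1}$, whereas \eqref{eq:V} would make it
$O(\delta^{-1/2})$.
\end{proof}

\section{Proof of Lemma~\ref{lem:point} in arbitrary dimension}\label{app:dim}

This appendix is needed only for the variogram with $d\ge4$. We prove
\eqref{eq:sup} by imitating the mean value inequality for subharmonic
functions. Weights of the type used below are standard in pointwise FEM
analysis \citep[see][]{Nat}, and Step~1 is a superapproximation argument in
the sense of \citet{NiS}. Integrals are over $\cD$ unless stated otherwise.

Consider first the $g_j$. Take an arbitrary point of $\cD$ as the origin, let
$B_t=\{y\in\cD:|y|\le t\}$, and put $\ell=\lambda^{-1/2}\lesssim1$ and
\[
\Phi(r)=\sup\Big\{t^{-d}\int_{B_t}v^2:\ t\ge r,\ v\in E\Big\}\le r^{-d}.
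\]
For $r>0$, define
\[
\sigma=(r^2+|y|^2)^{1/2},\qquad\psi=r^3\sigma^{-d-3},\qquad
\omega=\sigma^2\psi .
\]
Differentiation gives $r\,\partial_r\psi=-\operatorname{div}(\psi y)$,
$\nabla\omega=-(d+1)\psi y$, and
$r|\nabla\omega|+r^2|\nabla^2\omega|\lesssim\omega$. Summing over dyadic
shells shows that
\begin{equation}\label{eq:shell}
\int v^2\omega\lesssim r^2\Phi(r),\qquad v\in E.
\end{equation}

\emph{Step 1: a weighted energy estimate.}
Fix $v\in E$ and put $G=\int|\nabla v|^2\omega$. There is $z\in E$ with
$(\nabla v,\nabla\phi)=\lambda(z,\phi)$ for all $\phi\in V_\delta$. Taking
$\phi=I_\delta(v\omega)$ gives
\begin{equation}\label{eq:test}
G+\frac12\int\nabla(v^2)\cdot\nabla\omega=(\nabla v,\nabla(v\omega))
=\lambda(z,\phi)+(\nabla v,\nabla(v\omega-\phi)).
\end{equation}
Let $r\ge\delta$. On each simplex $K$, the function $\sigma$ varies by at
most a factor $2$, and $v$ is affine. Hence
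$|K|\sup_Kv^2\lesssim\int_Kv^2$, and on $K$ we have
$|\phi|\lesssim\omega\sup_K|v|$ and
\[
|\nabla(v\omega-\phi)|\lesssim\delta\sup_K|\nabla^2(v\omega)|
\lesssim\frac\delta r\,\omega\Big(|\nabla v|+\frac1r\sup_K|v|\Big).
\]
By \eqref{eq:shell} for $v$ and $z$, the right-hand side of \eqref{eq:test}
is thus at most $C\lambda r^2\Phi(r)+C(\delta/r)(G+\Phi(r))$. Put
$M=\max\{1,2C\}$ and let $M\delta\le r\le\ell$. Absorbing the term in $G$, we
get
\begin{equation}\label{eq:energy}
G+\int\nabla(v^2)\cdot\nabla\omega
\le2C\Big(\lambda r^2+\frac\delta r\Big)\Phi(r).
\end{equation}
By \eqref{eq:shell}, the integral here has modulus
$\lesssim(G\,\Phi(r))^{1/2}$, so \eqref{eq:energy} implies
$G\lesssim\Phi(r)$. The trace inequality for $W^{1,1}(\cD)$ then gives
\begin{equation}\label{eq:trace}
\int_{\partial\cD}v^2\omega\lesssim\int\big(|\nabla(v^2\omega)|+v^2\omega\big)
\lesssim r\,\Phi(r).
\end{equation}

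\emph{Step 2: passing from scale $\ell$ to scale $\delta$.}
Let $\Psi(r)=\int v^2\psi$, and let $\nu$ be the outward unit normal. By the
divergence theorem,
\[
-r\Psi'(r)=\frac1{d+1}\int\nabla(v^2)\cdot\nabla\omega
+\int_{\partial\cD}v^2\psi\;y\cdot\nu .
\]
On each facet $F$ of $\cD$, the product $y\cdot\nu$ is a constant $h_F$ with
$0<h_F\le|y|$, so $\psi\,y\cdot\nu\le\omega h_F/(r^2+h_F^2)$ there. For
$M\delta\le r\le\ell$, \eqref{eq:energy} and \eqref{eq:trace} therefore yield
\[
-\Psi'(r)\le C'\zeta(r)\Phi(r),\qquad
\zeta(r)=\lambda r+\frac\delta{r^2}+\sum_F\frac{h_F}{r^2+h_F^2}.
\]
The integral of $\zeta$ over $[M\delta,\ell]$ is bounded independently of the
origin, since the first two terms contribute at most $3/2$ and each facet at
most $\pi/2$. Moreover, $\Psi(\ell)\le\ell^{-d}$ and
$t^{-d}\int_{B_t}v^2\lesssim\Psi(t)$. Integrating from $t$ to $\ell$ and
taking the supremum over $t\ge r$ and $v\in E$, where radii $t\ge\ell$
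contribute at most $\ell^{-d}$, we obtain
\[
\Phi(r)\lesssim\ell^{-d}+\int_r^\ell\zeta(t)\Phi(t)\,\mathrm dt,
\qquad M\delta\le r\le\ell .
\]
Gr\"onwall's inequality gives $\Phi(M\delta)\lesssim\ell^{-d}$, a bound that
is trivial if $M\delta>\ell$. For a simplex $K$ containing the origin, we
conclude that
\[
v(0)^2\lesssim\delta^{-d}\int_Kv^2\lesssim\Phi(M\delta)\lesssim\lambda^{d/2}.
\]

For the $e_j$, the function $\phi=v\omega\in H^1(\cD)$ is itself an
admissible test function in \eqref{eq:test}. Both steps then hold with
$\delta=0$, and give $\Phi(r)\lesssim\lambda^{d/2}$ for all $r>0$. Since $v$
is continuous in $\cD$, letting $r\to0$ proves \eqref{eq:sup}. \qed

\end{document}
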